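\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hX}{\hat{X}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[1]

\title{Soft Reconciliation in TE-QKD: Exact Error Asymptotics and the Optimal Rate-Diversity Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best diversity order of one-way reconciliation in the Gaussian-jitter model of time-entanglement quantum key distribution (TE-QKD). A word has $L$ photons, a frame has $N$ bins, and both numbers are fixed while the signal-to-noise ratio $\gamma$ grows. Al-Qahtani, Li, and Boutros recently showed that a finite-length code can have infinite diversity on this channel, and they proposed a criterion for soft decoding. We replace this qualitative statement by an exact asymptotic formula for the word error probability under optimal decoding. The formula gives the exponent, the power of $\gamma$, and the constant for every encoder, linear or not, that acts on bin numbers. It shows that the earlier criterion is necessary but not sufficient: under any Gray labeling, a linear code has infinite diversity if and only if each non-zero codeword has at least two ones in some photon label. We then optimize over all one-way protocols, including those in which Alice uses her unquantized arrival times. With $r<L$ public bits, the smallest error probability is $\Theta(\gamma^{-(r+1)/2})$. Diversity becomes infinite exactly at $r=L$, where the best exponential decay rate is $1/16$ for $N\ge3$. For $N\ge 3$ and every fixed $E>0$, the decay rate $E$ requires $L+(\lceil 8E\rceil-1)\log_2L+\cO_E(1)$ public bits, and an explicit construction attains this number.
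\end{abstract}

%%--------------------------------------------------------------
\section{Introduction}
In time-entanglement quantum key distribution (TE-QKD), Alice and Bob obtain their raw keys from the arrival times of entangled photons. Time is divided into frames of $N$ bins, and the number of the occupied bin is the key symbol. Detector jitter makes the two raw keys disagree, so Alice sends a public message that lets Bob recover her bin numbers. Each public bit is later paid for in privacy amplification. One therefore wants the smallest error probability for a given message length.

Boutros and Soljanin~\cite{Boutros2023} analyzed this channel under Gaussian jitter. They found that its uncoded error probability decays as $\gamma^{-1/2}$ in the signal-to-noise ratio (SNR) $\gamma$, as on a fading channel of diversity order $1/2$. Al-Qahtani, Li, and Boutros~\cite{ALB} then discovered that a short code can make the decay exponential, so that the diversity order is infinite. Their main result~\cite[Theorem~2]{ALB} states that a linear code has infinite diversity under soft decoding if and only if it is \emph{MFD deficient}, where MFD stands for maximal finite diversity. This property is defined through the Gray labels adjacent to the all-zero label. For $L$ photons per word, the proof gives an exponential decay rate of at least $1/(4(1+\sqrt L)^2)$, and tight error estimates are left to future work. The coding rate is bounded in~\cite{ALB} only for codes that satisfy a minimum-distance condition. We know of no later result on these questions.

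Several ideas used below come from elsewhere. Viewing a message as a color that separates confusable words goes back to Witsenhausen~\cite{Witsenhausen1976}. Dunkelman \emph{et al.}~\cite{Dunkelman2020} studied a geometric version in which tiles of one color must be far apart. The one-bit parity hint and periodic colorings of the cubic grid appear in their work. There the tiles may be designed and the noise is bounded, whereas here the bins are imposed and the noise is Gaussian. Messages computed from a measurement finer than the key were used in~\cite{Ye2010}, and disclosing the lowest bit level while coding the higher levels is the principle of sliced reconciliation~\cite{VanAssche2004}. We also use a known lemma on graph recoloring~\cite{Dyer2006,Cereceda2008}.

\paragraph*{Our Main Contributions}
All results hold in the model of~\cite{Boutros2023,ALB}, frame borders included, with $N$ and $L$ fixed and $\gamma\to\infty$.
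\begin{itemize}
\item For every encoder acting on bin numbers, Theorem~\ref{thm:exact} gives the optimal word error probability up to a factor $1+o(1)$. Whenever such an encoder has infinite diversity, its exponential decay rate is at least $1/16$, for every $L$.
\item Theorem~\ref{thm:linear} gives the diversity of every linear code under every Gray labeling. It corrects~\cite[Theorem~2]{ALB}, since MFD deficiency does not imply infinite diversity. For example, the extended Golay code of~\cite{ALB} with three consecutive bits per photon has diversity $4$.
\item Our main result, Theorem~\ref{thm:tradeoff}, is the complete rate-diversity tradeoff of one-way protocols. With $r$ public bits, the optimal diversity is
\[
d^*(r)=\begin{cases}(r+1)/2,& r<L,\\ \infty,& r\ge L.\end{cases}
\]
For $r<L$, our optimal encoder reads Alice's unquantized arrival times. This is needed in general: an $r$-bit encoder that reads only bin numbers has diversity at most $1$ once $L\ge2^r$.
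\item For $N\ge3$, Theorem~\ref{thm:exponent} finds the best exponential decay rate at $r=L$. It also finds the number of public bits needed for any prescribed decay rate, up to an additive constant that depends on neither $L$ nor $N$.
\end{itemize}

\paragraph*{Paper Organization}
The channel is described in Section~\ref{sec:model}, and the protocols and their geometry in Section~\ref{sec:cells}. Section~\ref{sec:prob} contains the probability estimates. The four theorems are proved in Section~\ref{sec:main} and applied to short codes in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} closes with open questions. One asymptotic integral is evaluated in the appendix.

%%--------------------------------------------------------------
\section{TE-QKD Channel Model and Notations\label{sec:model}}
Let $N\ge2$ and $\Z_N=\{0,\ldots,N-1\}$. Differences of bin numbers are taken in $\Z$. A photon pair has a position $U$ uniform on $[0,N[$. Alice and Bob measure $X=U+Z_1$ and $Y=U+Z_2$, where $Z_1,Z_2$ are $\mathcal N(0,\sigma^2)$ and $U,Z_1,Z_2$ are independent. We condition on both measurements lying in $[0,N[$, an event whose probability $P_v$ tends to $1$ as $\sigma\to0$. We write
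\[
\gamma=1/\sigma^2,\qquad \tau=\sigma\sqrt2=\sqrt{2/\gamma},
\]
and always take $\tau$ sufficiently small. The $\mathcal N(0,\tau^2)$ density is $\varphi_\tau$, the Gaussian tail function is $Q$, and $G$ denotes a standard Gaussian variable or vector. The Euclidean norm is $\|\cdot\|$, and $\dist$ is the Euclidean distance. The symbol $\sim$ means that the ratio of the two sides tends to $1$ as $\gamma\to\infty$. Constants in estimates with respect to $\gamma$ may depend on $N$, $L$, and the encoder.

Since $\varphi_\sigma(x-u)\varphi_\sigma(y-u)=\varphi_\tau(x-y)\varphi_{\tau/2}(u-\frac{x+y}2)$, the density of $(X,Y)$ on $[0,N[^2$ is
\begin{equation}\label{eq:density}
p(x,y)=\frac{\eta(x,y)}{N}\,\varphi_\tau(x-y),\qquad
\eta(x,y)=\frac1{P_v}\,\pr\Big(\frac{x+y}{2}+\frac\tau2G\in[0,N]\Big).
\end{equation}
The factor $\eta$ carries all border effects. It satisfies $1/3\le\eta\le2$. It tends to $1$ uniformly for $x\in[0,N[$ and $y$ in a compact subset of $]0,N[$. For $i\in\Z_N$, put
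\begin{equation}\label{eq:q}
q_i(y)=N\int_i^{i+1}p(x,y)\,dx
=\eta_i(y)\left[Q\Big(\frac{y-i-1}{\tau}\Big)-Q\Big(\frac{y-i}{\tau}\Big)\right].
\end{equation}
The bracket equals $\pr(y+\tau G\in[i,i+1])$, and $\eta_i(y)$ is a weighted average of $\eta(\cdot,y)$. Hence $1/3\le\eta_i\le2$, and $\eta_i\to1$ locally uniformly on $]0,N[$. The Gaussian tail bound and bounded convergence give
\begin{equation}\label{eq:qbounds}
q_i(y)\le2\exp\Big(-\frac{\dist(y,[i,i+1])^2}{2\tau^2}\Big),\qquad \int_0^Nq_i(y)\,dy\to1 .
\end{equation}

From now on $X,Y\in[0,N[^L$ are the measurements of $L\ge1$ independent pairs, and Alice's raw key is $\hX=\lfloor X\rfloor\in\Z_N^L$. The joint density of $\hX=a$ and $Y=y$ is $N^{-L}q_a(y)$, where $q_a(y)=\prod_\ell q_{a_\ell}(y_\ell)$.

\begin{definition}
Let $P_e(\gamma)$ be the probability that Bob's estimate differs from $\hX$. The diversity order and the exponent are
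\[
d=-\lim_{\gamma\to\infty}\frac{\ln P_e}{\ln\gamma},\qquad
E=\liminf_{\gamma\to\infty}\frac{-\ln P_e}{\gamma}.
\]
\end{definition}
A positive exponent implies infinite diversity. Both quantities are unchanged if the bit error probability replaces the word error probability.

%%--------------------------------------------------------------
\section{From Linear Codes to Colored Cells\label{sec:cells}}
\subsection{One-Way Reconciliation}
\begin{definition}
A protocol with $M$ messages consists of a measurable encoder $f$ from $[0,N[^L$ to a set of size $M$ and a measurable decoder that maps $(f(X),Y)$ to $\Z_N^L$. Both may depend on $\gamma$ and on shared randomness independent of $(X,Y)$. The infimum of $P_e$ over these protocols is denoted by $P^*(\gamma,M)$. A bin encoder is a fixed function of $\hX$.
\end{definition}
By conditioning on the shared randomness, it suffices to prove lower bounds on $P^*$ for deterministic protocols.

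The encoders of~\cite{ALB} are bin encoders. There $N=2^m$, and $\psi:\Z_N\to\F_2^m$ is a Gray labeling, that is, a bijection under which consecutive labels differ in one bit. Alice sends the syndrome of $(\psi(\hX_1),\ldots,\psi(\hX_L))$ for a binary linear $[mL,k]$ code $\cC$, so $M=2^{mL-k}$. A code over an extension of $\F_2$ is replaced by its binary image. We write $c=(c_1,\ldots,c_L)$ for a word with blocks $c_\ell\in\F_2^m$.

The code is called \emph{full MFD} in~\cite{ALB} if it has a non-zero codeword in which every non-zero block labels a bin adjacent to $\psi^{-1}(0)$. Otherwise it is \emph{MFD deficient}.

\subsection{Geometry of a Pair of Cells}
The \emph{cell} of $a\in\Z_N^L$ is the cube $B_a=a+[0,1]^L$. For $a\ne b$, call a coordinate $\ell$ \emph{equal}, \emph{adjacent}, or \emph{far} when $|a_\ell-b_\ell|$ is $0$, $1$, or at least $2$, respectively. Let $L_1$ and $L_2$ count the adjacent and the far coordinates. A far coordinate has a gap $g_\ell=|a_\ell-b_\ell|-1\ge1$. The distance between $B_a$ and $B_b$ is
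\[
D(a,b)=\Big(\sum_{\ell\ \mathrm{far}}g_\ell^2\Big)^{1/2}.
\]
Its square is an integer, and it vanishes exactly when the cells touch. Put
\[
\kappa_w=\int_{\R^w}\min\Big\{\prod_{\ell=1}^wQ(t_\ell),\prod_{\ell=1}^wQ(-t_\ell)\Big\}\,dt,
\qquad \beta=\int_\R\sqrt{Q(t)Q(-t)}\,dt ,
\]
so that $0<\kappa_w\le\beta^w<\infty$. The \emph{order} $\nu(a,b)$ and the \emph{coefficient} $K(a,b)$ of the pair are
\begin{equation}\label{eq:nuK}
\begin{array}{lll}
\nu(a,b)=L_1,& K(a,b)=\kappa_{L_1},&\text{if }L_2=0,\\[2mm]
\nu(a,b)=1+L_1+2L_2,\quad& K(a,b)=\displaystyle\frac{4\beta^{L_1}}{\sqrt{2\pi}\,D(a,b)}\prod_{\ell\ \mathrm{far}}\frac2{g_\ell},\quad&\text{if }L_2\ge1.
\end{array}
\end{equation}

\begin{definition}[Dominant Pairs]
Let $f$ be a non-injective bin encoder. An unordered pair $\{a,b\}$ of distinct words is competing if $f(a)=f(b)$. Let $D$ be the least distance $D(a,b)$ of a competing pair, and let $\nu$ be the least order of a competing pair at distance $D$. The competing pairs of distance $D$ and order $\nu$ are called dominant.
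\end{definition}
An injective bin encoder allows error-free decoding and needs no analysis.

%%--------------------------------------------------------------
\section{Probability of Pairwise and Triple Confusions\label{sec:prob}}
The overlaps of two and of three likelihoods are
\[
J(a,b)=\int_{[0,N[^L}\min\{q_a,q_b\}\,dy,\qquad
J(a,b,c)=\int_{[0,N[^L}\min\{q_a,q_b,q_c\}\,dy .
\]

\begin{lemma}\label{lem:pair}
For all $a\ne b$,
\[
J(a,b)\sim K(a,b)\,\tau^{\nu(a,b)}\,e^{-D(a,b)^2\gamma/16}.
\]
\end{lemma}
\begin{IEEEproof}
An equal coordinate gives the same factor to $q_a$ and $q_b$. This factor leaves the minimum, and its integral tends to $1$ by~\eqref{eq:qbounds}. We may therefore discard the equal coordinates.

In an adjacent coordinate, the two bins share a border $z_\ell\in\{1,\ldots,N-1\}$. Substitute $y_\ell=z_\ell\pm\tau t_\ell$, with the sign chosen so that $t_\ell$ increases from $a_\ell$ towards $b_\ell$. By~\eqref{eq:q},
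\begin{equation}\label{eq:adjacent}
q_{a_\ell}\le2Q(t_\ell),\quad q_{b_\ell}\le2Q(-t_\ell),\qquad
q_{a_\ell}\to Q(t_\ell),\quad q_{b_\ell}\to Q(-t_\ell),
\end{equation}
where the limits are for fixed $t_\ell$. If $L_2=0$, the Jacobian is $\tau^{L_1}$, and the minimum is at most the integrable function $2^{L_1}\prod_\ell\sqrt{Q(t_\ell)Q(-t_\ell)}$. Dominated convergence gives $J(a,b)\sim\kappa_{L_1}\tau^{L_1}$. The case $L_2\ge1$ is treated in Appendix~\ref{app:far}.
\end{IEEEproof}

The next lemma is the reason why the union bound is asymptotically exact on this channel.

\begin{lemma}\label{lem:triple}
Let $f$ be a bin encoder with parameters $D$ and $\nu$. If $a,b,c$ are distinct and have the same message, then $J(a,b,c)=o(\tau^\nu e^{-D^2\gamma/16})$.
\end{lemma}
\begin{IEEEproof}
Suppose $D>0$. Given $y$, let $z_1,z_2,z_3$ be the nearest points to $y$ in the three cells. Then
\[
3D^2\le\sum_{i<j}\|z_i-z_j\|^2\le3\sum_i\|z_i-y\|^2,
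\]
so one of the cells is at squared distance at least $D^2/3$ from $y$. By~\eqref{eq:qbounds}, $J(a,b,c)=\cO(e^{-D^2/(6\tau^2)})=\cO(e^{-D^2\gamma/12})$.

Suppose $D=0$. If two of the three cells do not touch, then $J(a,b,c)$ is exponentially small by Lemma~\ref{lem:pair}. Otherwise, let $I$ be the set of coordinates where $a,b,c$ are not all equal. In such a coordinate they take exactly two values, which are consecutive, so exactly two of the three pairs differ there. Each pair differs in at least $\nu\ge1$ coordinates. Hence $2|I|\ge3\nu$ and $|I|\ge\nu+1$. Bound the minimum by $(q_aq_bq_c)^{1/3}$, which is a product over the coordinates. By~\eqref{eq:adjacent}, a coordinate in $I$ contributes at most $2\tau\int(Q(t)Q(-t))^{1/3}dt=\cO(\tau)$ to the integral. Every other coordinate contributes $\cO(1)$. Thus $J(a,b,c)=\cO(\tau^{\nu+1})$.
\end{IEEEproof}

Finally, we estimate the probability that many photons lie near bin borders. Let $\delta_\ell(x)=\dist(x_\ell,\Z)$. Write $\rho_1(x)\le\cdots\le\rho_L(x)$ for these distances in increasing order, and put $\rho_0=0$. Each $\delta_\ell$ and each $\rho_j$ is $1$-Lipschitz for the norm $\|\cdot\|_\infty$.

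\begin{lemma}\label{lem:border}
For $1\le w\le L$ and any constant $C>0$,
\[
\pr\big(\rho_w(X)\le C(\|Y-X\|+\tau)\big)=\cO(\tau^w).
\]
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:density}, the density of $(X,Y-X)$ is at most $2^L$ times that of $(X^\circ,\tau G)$, where $X^\circ$ is uniform on $[0,N[^L$ and independent of $G$. We have $\pr(\rho_w(X^\circ)\le z)\le\binom Lw(2z)^w$ for all $z\ge0$. The probability is therefore at most $2^L\binom Lw(2C\tau)^w\,\E[(\|G\|+1)^w]$.
\end{IEEEproof}

%%--------------------------------------------------------------
\section{From Exact Error Laws to Optimal Diversity\label{sec:main}}
\subsection{Exact Error Probability under Soft-Decision Decoding}
For a bin encoder, the maximum \emph{a posteriori} (MAP) decoder maximizes $q_a(Y)$ over the words $a$ that have the received message. No decoder has a smaller word error probability.

\begin{theorem}\label{thm:exact}
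For every non-injective bin encoder, the MAP word error probability satisfies
\begin{equation}\label{eq:exact}
P_e(\gamma)\sim\frac1{N^L}\Big(\sum_{\{a,b\}\ \mathrm{dominant}}K(a,b)\Big)\Big(\frac2\gamma\Big)^{\nu/2}e^{-D^2\gamma/16}.
\end{equation}
If two competing cells touch, the diversity is $\nu/2$. Otherwise the diversity is infinite and the exponent is $D^2/16\ge1/16$.
\end{theorem}
\begin{IEEEproof}
Summing over the messages $s$, we have
\[
N^LP_e=\sum_s\int\Big(\sum_{f(a)=s}q_a(y)-\max_{f(a)=s}q_a(y)\Big)dy .
\]
Fix $s$ and $y$, and list the likelihoods as $u_1\ge u_2\ge\cdots$. The integrand is $\sum_{i\ge2}u_i$. The sum of the minima over all pairs is $\sum_i(i-1)u_i$, and the sum over all triples is $\sum_i\binom{i-1}2u_i$. For $i\ge2$, we have $(i-1)-\binom{i-1}2\le1\le i-1$. Therefore
\[
\sum_{\{a,b\}}J(a,b)-\sum_{\{a,b,c\}}J(a,b,c)\le N^LP_e\le\sum_{\{a,b\}}J(a,b),
\]
where the sums run over pairs and triples with a common message. These sums are finite. Lemma~\ref{lem:pair} shows that only the dominant pairs contribute to the leading term, and Lemma~\ref{lem:triple} shows that the triples are negligible.
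\end{IEEEproof}

The decoder in~\cite{ALB} uses a simplified metric in place of $q_i(y)$. With $z=\dist(y,[i,i+1])$, this metric is
\begin{equation}\label{eq:metric}
\begin{cases}
1-\frac12e^{-(y-i)^2/\tau^2}-\frac12e^{-(y-i-1)^2/\tau^2},&\lfloor y\rfloor=i,\\
\frac12e^{-z^2/\tau^2}-\frac12e^{-(z+1)^2/\tau^2},&\lfloor y\rfloor\ne i.
\end{cases}
\end{equation}

\begin{proposition}\label{prop:metric}
For every non-injective bin encoder, the decoder that maximizes the product of the metrics~\eqref{eq:metric} has the same diversity and the same exponent as the MAP decoder.
\end{proposition}
\begin{IEEEproof}
Only an upper bound on the error probability is needed. For small $\tau$, the metric lies between $\frac14e^{-z^2/\tau^2}$ and $e^{-z^2/\tau^2}$. If the decoder selects $b\ne\hX$, then $\dist(Y,B_b)^2\le\|Y-X\|^2+\tau^2L\ln4$, and so
\[
\dist(X,B_b)\le2\|Y-X\|+\tau\sqrt{L\ln4}.
\]
If $B_b$ touches $B_{\hX}$, then $D=0$ and the two words differ in at least $\nu$ coordinates. Hence $\rho_\nu(X)\le\dist(X,B_b)$, and Lemma~\ref{lem:border} bounds the probability of this case by $\cO(\tau^\nu)$. If the cells do not touch, then $\dist(X,B_b)\ge D'=\max\{D,1\}$. This forces $\|Y-X\|\ge D'/2-\cO(\tau)$, which has probability at most $e^{-(D'^2/16-o(1))\gamma}$ by~\eqref{eq:density}.
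\end{IEEEproof}

\subsection{The Thin Codewords of a Linear Code}
\begin{definition}[Thin Word]
A non-zero word in $(\F_2^m)^L$ is thin if each of its $L$ blocks has Hamming weight at most $1$.
\end{definition}
For a Gray labeling $\psi$, let $\mu_j$ be the number of borders between consecutive bins at which bit $j$ changes. Since $\psi$ is onto, $\mu_j\ge1$ for all $j$. For a thin word $c$, let $\mu(c)$ be the product of the $\mu_j$ over its non-zero blocks, where $j$ is the position of the one in the block. For $e\in\F_2^m$, put
\[
\theta(e)=\min\big\{\max(|i-i'|-1,0)^2:\ \psi(i)+\psi(i')=e\big\}.
\]

\begin{theorem}\label{thm:linear}
Let $\cC$ be a non-zero binary linear code of length $mL$, used with any Gray labeling of $N=2^m$ bins and with MAP decoding.
\begin{enumerate}
\item If $\cC$ has a thin codeword and $\omega$ is the least weight of such a word, then the diversity is $\omega/2$, and
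\begin{equation}\label{eq:thin}
P_e\sim\frac{\kappa_\omega}{2}\Big(\frac{2\tau}{N}\Big)^{\omega}\sum_{c\in\cC\ \mathrm{thin,\ of\ weight}\ \omega}\mu(c).
\end{equation}
\item If $\cC$ has no thin codeword, then the diversity is infinite, and the exponent is
\[
\frac1{16}\min_{c\in\cC\setminus\{0\}}\sum_{\ell=1}^L\theta(c_\ell)\ \ge\ \frac1{16}.
\]
\end{enumerate}
In particular, the diversity is the same for all Gray labelings.
\end{theorem}
\begin{IEEEproof}
A pair $\{a,b\}$ is competing exactly when $c=\psi(a)+\psi(b)$ is a non-zero codeword. For a given $c$, the pairs $(a_\ell,b_\ell)$ can be chosen independently in the $L$ coordinates. Hence $D^2=\min_{c\ne0}\sum_\ell\theta(c_\ell)$. The Gray property and the inequalities $\mu_j\ge1$ show that $\theta(e)=0$ if and only if $e$ has weight at most $1$. Thus $D=0$ if and only if $\cC$ has a thin codeword, and 2) follows from Theorem~\ref{thm:exact}.

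A touching pair with difference $c$ has order equal to the weight of $c$. To count the ordered touching pairs with difference $c$, note that a zero block allows $N$ choices of $(a_\ell,b_\ell)$, and that a block with its one in position $j$ allows $2\mu_j$ choices. A thin codeword of weight $\omega$ therefore gives $N^{L-\omega}2^{\omega-1}\mu(c)$ dominant pairs, each with coefficient $\kappa_\omega$. Substitution in~\eqref{eq:exact} proves 1).
\end{IEEEproof}

A codeword that makes $\cC$ full MFD is thin, and a thin word has weight at most $L$. So Theorem~\ref{thm:linear} confirms two parts of~\cite[Theorem~2]{ALB}: full MFD gives finite diversity, and a minimum distance larger than $L$ gives infinite diversity. The remaining implication, from MFD deficiency to infinite diversity, is false. Its proof reduces to the case where Alice has the all-zero word. The bit that changes at a border depends on the border, however, so other words of Alice have other neighbors. Section~\ref{sec:counter} gives counterexamples, and by Proposition~\ref{prop:metric} they also apply to the decoder of~\cite{ALB}.

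\subsection{Optimal Diversity over All One-Way Protocols}
We first describe the idea of the optimal encoder. Alice can see which of her photons are close to a border, and the parities of their bin numbers are all that Bob lacks. She cannot afford to name these photons. She does not need to do so if she cuts the list $\rho_1\le\rho_2\le\cdots$ at a wide gap, because Bob then finds the same photons below the gap. There are $2^r-1$ binary strings of length less than $r$, so $r$ bits can describe any cut with fewer than $r$ photons below it. When the only wide gap lies between $\rho_r$ and $\rho_{r+1}$, Alice needs all $2^r$ messages for $r$ parities. The two modes must thus share one message set. We pass from one mode to the other through a sequence of graph colorings.

The following lemma is known~\cite{Dyer2006,Cereceda2008}. We include its short proof.

\begin{lemma}[Recoloring]\label{lem:recolor}
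Suppose that the vertices of a finite graph can be ordered so that each has at most $M-2$ earlier neighbors. Then any two proper $M$-colorings are joined by a finite sequence of proper $M$-colorings in which each step changes at most one vertex.
\end{lemma}
\begin{IEEEproof}
Remove the last vertex $v$ and take a sequence for the remaining graph by induction. Follow this sequence in the whole graph. Whenever a neighbor of $v$ is about to take the color of $v$, first move $v$ to a color different from its own and from those of its at most $M-2$ neighbors. At the end, give $v$ its target color.
\end{IEEEproof}

\begin{lemma}[Separating Encoder]\label{lem:encoder}
For $0\le r<L$, there are $\varepsilon>0$ and a measurable map $f:[0,N[^L\to\F_2^r$ such that
\begin{equation}\label{eq:separate}
f(x)=f(x'),\quad\lfloor x\rfloor\ne\lfloor x'\rfloor\quad\Longrightarrow\quad\|x-x'\|_\infty\ge\varepsilon\rho_{r+1}(x).
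\end{equation}
\end{lemma}
\begin{IEEEproof}
For $r=0$, the constant map works with $\varepsilon=1$. Let $r\ge1$.

\emph{Step 1: a graph and its colorings.}
Let $\Gamma$ have the vertices $(b,T)$, where $b\in\F_2^r$ and $T$ is a proper subset of $\{1,\ldots,r\}$, possibly empty. Join $(b,T)$ and $(b',T')$ when one of $T,T'$ contains the other, $b\ne b'$, and $b,b'$ agree outside $T\cap T'$. Order the vertices by non-increasing $|T|$. If $|T|=j$, an earlier neighbor of $(b,T)$ has $T'\supseteq T$. The number of earlier neighbors is therefore at most
\[
(2^j-1)(2^{r-j}-1)=2^r+1-2^j-2^{r-j}\le2^r-2,
\]
since $0\le j\le r-1$.

Fix an injection $\iota$ from the binary strings of length less than $r$ into $\F_2^r$. Let $b|_T$ be the string of the bits of $b$ in $T$, read in increasing order of index. The coloring $(b,T)\mapsto b$ is proper. The coloring $(b,T)\mapsto\iota(b|_T)$ is also proper, because two adjacent vertices either have $|T|\ne|T'|$, or have $T=T'$ and $b|_T\ne b'|_T$. By Lemma~\ref{lem:recolor}, after repeating the first and last terms, there are $R\ge3$ and proper colorings $\chi_0,\ldots,\chi_R$ with values in $\F_2^r$ such that consecutive ones differ in at most one vertex and
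\[
\chi_0(b,T)=\chi_1(b,T)=b,\qquad\chi_{R-1}(b,T)=\chi_R(b,T)=\iota(b|_T).
\]

\emph{Step 2: the encoder.}
Put $f(x)=0$ if $\rho_{r+1}(x)=0$. Otherwise, sort the coordinates by increasing $\delta_\ell(x)$, breaking ties by index. Let $S(x)$ be the set of the first $r$ coordinates in this list. Let $j\in\{0,\ldots,r-1\}$ be the first index that maximizes $\rho_{j+1}(x)-\rho_j(x)$, and let $T(x)$ be the set of the first $j$ coordinates. Then $T(x)$ is a proper subset of $S(x)$, and
\begin{equation}\label{eq:gap}
\rho_{j+1}(x)-\rho_j(x)\ge\rho_r(x)/r .
\end{equation}
Define
\[
b(x)=\lfloor x\rfloor\bmod2,\qquad u(x)=\frac{\rho_r(x)}{\rho_{r+1}(x)}\in[0,1],\qquad k(x)=\lfloor Ru(x)\rfloor .
\]
Identify $S(x)$ with $\{1,\ldots,r\}$ in increasing order of index, and set
\[
f(x)=\chi_{k(x)}\big(b(x)|_{S(x)},\,T(x)\big).
\]

\emph{Step 3: stability.}
Let $\varepsilon=1/(4Rr)$ and $\rho=\rho_{r+1}(x)$. Assume that $\zeta=\|x-x'\|_\infty<\varepsilon\rho$ and that $I=\{\ell:\lfloor x_\ell\rfloor\ne\lfloor x'_\ell\rfloor\}$ is non-empty. We must show that $f(x)\ne f(x')$. Both points $z\in\{x,x'\}$ satisfy $\rho_{r+1}(z)\ge\rho/2>0$, so
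\begin{equation}\label{eq:zeta}
2\zeta<\rho_{r+1}(z)/(Rr).
\end{equation}
For $\ell\in I$, an integer lies between $x_\ell$ and $x'_\ell$, so $\delta_\ell(x),\delta_\ell(x')\le\zeta$. Since $\zeta<1$, the vectors $b(x)$ and $b(x')$ differ exactly on $I$. Moreover,
\[
|u(x)-u(x')|=\frac{\big|\rho_r(x)-\rho_r(x')+u(x')(\rho_{r+1}(x')-\rho)\big|}{\rho}\le\frac{2\zeta}\rho<\frac1R,
\]
and hence $|k(x)-k(x')|\le1$.

Suppose that $\rho_{i+1}(z)-\rho_i(z)>2\zeta$ for some $i\ge0$ and one of the two points $z$. Each $\delta_\ell$ changes by at most $\zeta$ between the points, so the first $i$ coordinates form the same set in both sorted lists. This set contains $I$, because every other coordinate has $\delta_\ell(z)>2\zeta$. We use this observation twice.
\begin{itemize}
\item[(A)] If $k(z)\le R-2$ for one of the points, then $\rho_{r+1}(z)-\rho_r(z)>\rho_{r+1}(z)/R>2\zeta$. Hence $S(x)=S(x')\supseteq I$.
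\item[(B)] If $k(z)\ge1$ for both points, then the gap in~\eqref{eq:gap} is at least $\rho_{r+1}(z)/(Rr)$ for both, which exceeds $2\zeta$ by~\eqref{eq:zeta}. Hence $T(x)$ and $T(x')$ are initial segments of both lists. They are nested, and both contain $I$.
\end{itemize}

\emph{Step 4: the messages differ.}
Let $k_0=\min\{k(x),k(x')\}$.

If $k_0=0$, both points use the coloring $\chi_0=\chi_1$. By (A), the messages are the restrictions of $b(x)$ and $b(x')$ to one set containing $I$, so they differ.

If $k_0\ge R-1$, the messages are $\iota(b(x)|_{T(x)})$ and $\iota(b(x')|_{T(x')})$. They differ if the two strings have different lengths. If the lengths agree, then $T(x)=T(x')\supseteq I$ by (B), and the strings differ.

If $1\le k_0\le R-2$, then (A) and (B) both apply, and the two points define adjacent vertices $v,v'$ of $\Gamma$. The colorings $\chi_{k(x)}$ and $\chi_{k(x')}$ agree on at least one of $v,v'$. So $f(x)$ and $f(x')$ are the colors of $v$ and $v'$ in a single proper coloring, and they differ.
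\end{IEEEproof}

\begin{theorem}\label{thm:tradeoff}
Let $N\ge2$, $L\ge1$, $M\ge1$, and $r=\lfloor\log_2M\rfloor$.
\begin{enumerate}
\item If $r<L$, then $P^*(\gamma,M)=\Theta(\gamma^{-(r+1)/2})$. This order is attained by a deterministic $r$-bit protocol that does not depend on $\gamma$.
\item If $r\ge L$, then $P^*(\gamma,M)=\cO(e^{-\gamma/16})$. This bound is met by the bin encoder $a\mapsto a\bmod2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We start with the lower bound in 1). Put $w=r+1\le L$, so that $2^w>M$. Consider the words $a\in\{0,1\}^w\times\{0\}^{L-w}$ and the observations
\[
y\in[1-\tau,1+\tau]^w\times[0,1[^{L-w}.
\]
For every $\ell$, bin $a_\ell$ contains an interval of length $\tau$ that lies within distance $2\tau$ of $y_\ell$. So~\eqref{eq:q} gives $q_a(y)\ge(\varphi_1(2)/3)^L$. For a fixed $y$, a deterministic decoder has at most $M$ possible outputs. One of the $2^w$ words is therefore never produced at $y$, whatever Alice sends. Integration over $y$ yields
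\[
P^*(\gamma,M)\ge\Big(\frac{\varphi_1(2)}{3N}\Big)^L(2\tau)^{r+1}.
\]

For the upper bound, Alice uses the encoder of Lemma~\ref{lem:encoder}. Given the message $s$, Bob chooses a word $a$ that minimizes the distance from $Y$ to the set $\{x:\lfloor x\rfloor=a,\ f(x)=s\}$, the empty set being at infinite distance. For $a=\hX$, this distance is at most $\|Y-X\|$. If Bob chooses another word, its set is thus within distance $2\|Y-X\|$ of $X$. By~\eqref{eq:separate}, we then have $\varepsilon\rho_{r+1}(X)\le2\|Y-X\|$. Lemma~\ref{lem:border} bounds the probability of this event by $\cO(\tau^{r+1})$.

For 2), distinct words with the same parities have a far coordinate. Theorem~\ref{thm:exact} applies with $D\ge1$, unless $N=2$, in which case the encoder is injective.
\end{IEEEproof}

The lower bound uses only the number of outputs that Bob can produce. It remains valid if Alice knows $Y$, so free feedback from Bob cannot improve the diversity.

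Bin encoders are far from this optimum when $L$ is large. If $L\ge M$, then two of the $L+1$ words of $\{0,1\}^L$ with weight at most $1$ share a message. Their cells touch and their order is at most $2$, so the diversity is at most $1$. At the threshold $r=L$, however, linear codes suffice.

\begin{corollary}\label{cor:rate}
Let $m\ge2$ and $L\ge1$, and fix any Gray labeling of $2^m$ bins. The largest rate of a binary linear code of length $mL$ with infinite diversity under soft decoding is exactly $1-1/m$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:tradeoff} requires $mL-k\ge L$. The direct sum of $L$ single-parity-check $[m,m-1,2]$ codes meets this bound and has no thin codeword.
\end{IEEEproof}
The upper bound $1-1/m$ appears in~\cite[Corollary~3]{ALB} under the hypothesis that the minimum distance exceeds $L$. Corollary~\ref{cor:rate} removes this hypothesis and shows that the bound is attained at every length.

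\subsection{Optimal Exponent in the Infinite-Diversity Regime}
Beyond $L$ public bits, protocols are compared through their exponents. The next lemma gives a converse that also covers encoders using unquantized times.

\begin{lemma}\label{lem:clique}
Suppose that more than $M$ distinct cells contain points $z_i$, one for each cell, whose pairwise distances are at most $\Delta$. Then $P^*(\gamma,M)=\Omega(\tau^{3L}e^{-\Delta^2\gamma/16})$.
\end{lemma}
\begin{IEEEproof}
Fix a deterministic protocol. In the $i$th cell, choose a cube of side $\tau^2$ containing $z_i$. The encoder is constant on a subset $W_i$ of this cube of volume at least $\tau^{2L}/M$. Two such sets, $W_i$ and $W_j$, have the same message $s$. Let $V\subseteq[0,N]^L$ be a cube of side $\tau^2$ containing $(z_i+z_j)/2$. For $x\in W_i\cup W_j$ and $y\in V$, we have $\|x-y\|\le\Delta/2+2\tau^2\sqrt L$. By~\eqref{eq:density}, the density of $(X,Y)$ at almost all such points is at least $c\,\tau^{-L}e^{-\Delta^2/(8\tau^2)}$, where $c>0$ depends only on $N,L,\Delta$. For each $y\in V$, the decoder output at $(s,y)$ is wrong almost everywhere on $W_i$ or almost everywhere on $W_j$. Hence
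\[
P_e\ge\tau^{2L}\cdot\frac{\tau^{2L}}M\cdot c\,\tau^{-L}e^{-\Delta^2\gamma/16}.
\]
This bound does not depend on the protocol.
\end{IEEEproof}

Let $M^*(L,E)$ be the least number of messages for which some protocol has exponent at least $E$.

\begin{theorem}\label{thm:exponent}
Let $N\ge3$ and $L\ge1$.
\begin{enumerate}
\item If $2^L\le M<3\cdot2^{L-1}$, the best exponent of a protocol with $M$ messages is exactly $1/16$.
\item Let $E>0$ and $t=\lceil8E\rceil-1$. Let $h$ be the least positive integer with $(2^{h+1}-1)^2\ge2t+2$. Then
\begin{equation}\label{eq:Mstar}
\sum_{i=0}^t\binom Li2^{L-i}\ \le\ M^*(L,E)\ \le\ 2^{L+1}(2hL)^t .
\end{equation}
Consequently, uniformly in $L$ and $N$,
\[
\log_2M^*(L,E)=L+(\lceil8E\rceil-1)\log_2L+\cO_E(1).
\]
The upper bound is achieved by a bin encoder. For $N=2^m$ and the reflected Gray labeling, this encoder is the syndrome map of a binary linear code.
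\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $a\in\{0,1,2\}^L$, let $z(a)\in B_a$ be the point with coordinates $\max(a_\ell,1)$.

For 1), the $3\cdot2^{L-1}$ words of $\{0,1,2\}\times\{0,1\}^{L-1}$ give points at pairwise distance at most $1$. Lemma~\ref{lem:clique} bounds the exponent by $1/16$, and Theorem~\ref{thm:tradeoff} attains this value.

For 2), note that $t/8<E\le(t+1)/8$. Take the words of $\{0,1,2\}^L$ with at most $t$ entries equal to $2$. Their number is the left side of~\eqref{eq:Mstar}, and their points are at pairwise distance at most $\sqrt{2t}$. With fewer messages than words, Lemma~\ref{lem:clique} bounds the exponent by $t/8<E$. This proves the lower bound.

For the upper bound, let $\xi=\lceil\log_2(hL+1)\rceil$, so that $2^\xi\le2hL$. Choose $hL$ distinct non-zero elements $\alpha\in\F_{2^\xi}$. Let $H$ be the binary matrix with $1+t\xi$ rows whose columns are $(1,\alpha,\alpha^3,\ldots,\alpha^{2t-1})$, each field element being written with $\xi$ bits. For $t=0$, only the first row is present. By the BCH bound~\cite{MacWilliams1977} and the overall parity check, every non-zero vector in the kernel of $H$ has weight at least $2t+2$. Let $\Psi:\Z/2^h\Z\to\F_2^h$ be the reflected Gray code. It is cyclic, so any two consecutive residues have labels that differ in one bit. Define
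\[
v(a)=\big(\Psi(\lfloor a_\ell/2\rfloor\bmod2^h)\big)_{\ell=1}^L\in\F_2^{hL},\qquad
f(a)=\big(a\bmod2,\ Hv(a)\big).
\]
This encoder has at most $2^{L+1+t\xi}\le2^{L+1}(2hL)^t$ messages.

Let $\{a,b\}$ be a competing pair. Then $a_\ell-b_\ell=2k_\ell$ with $k_\ell=\lfloor a_\ell/2\rfloor-\lfloor b_\ell/2\rfloor$. Writing $d_H$ for the Hamming distance, we have
\[
D(a,b)^2=\sum_{k_\ell\ne0}(2|k_\ell|-1)^2\ge\sum_\ell|k_\ell|\ge d_H(v(a),v(b)).
\]
If $v(a)\ne v(b)$, the right side is at least $2t+2$. If $v(a)=v(b)$, every $k_\ell$ is a multiple of $2^h$ and one of them is non-zero, so $D(a,b)^2\ge(2^{h+1}-1)^2\ge2t+2$. Either $f$ is injective, or Theorem~\ref{thm:exact} gives an exponent of at least $(2t+2)/16\ge E$. This proves~\eqref{eq:Mstar}. Its left side is at least $c_t2^LL^t$ for some $c_t>0$, which gives the formula for $\log_2M^*$.

Finally, the reflected Gray label and the binary digits of an integer are related by an invertible $\F_2$-linear map. Both $a\bmod2$ and $v(a)$ are linear in the binary digits of $a$. Thus $f$ is linear in the labels.
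\end{IEEEproof}

%%--------------------------------------------------------------
\section{Examples of Short Codes and Their Error Laws\label{sec:examples}}
The numerical examples use $m=3$ and the labeling of~\cite[Table~I]{ALB},
\[
\psi(0),\ldots,\psi(7)=000,\ 100,\ 110,\ 010,\ 011,\ 111,\ 101,\ 001,
\]
for which $(\mu_1,\mu_2,\mu_3)=(4,2,1)$.

\subsection{A Two-Word Code and the Extended Golay Code\label{sec:counter}}
The code $\{000\,000,\ 010\,010\}$ is MFD deficient, since $010$ is not adjacent to $000$. Nevertheless, the touching cells $(1,1)$ and $(2,2)$ have the same syndrome, so the diversity is $1$. To evaluate the constant, note that $Q(t_1)Q(t_2)<Q(-t_1)Q(-t_2)$ exactly when $t_1+t_2>0$. Therefore
\[
\kappa_2=2\int_{t_1+t_2>0}Q(t_1)Q(t_2)\,dt=\E\big[\max(G_1+G_2,0)^2\big]=1,
\]
and~\eqref{eq:thin} gives $P_e\sim1/(4\gamma)$.

The $[24,12,8]$ Golay code in~\cite[Section~VI-A]{ALB} is generated by $g(x)=1+x^2+x^4+x^5+x^6+x^{10}+x^{11}$, with an overall parity bit in position $23$. It is reported there to have infinite diversity for $m=3$. Group the positions $0,\ldots,23$ into consecutive triples. Over $\F_2$,
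\[
(x+x^5+x^6+x^7+x^8)\,g(x)=x+x^3+x^7+x^{10}+x^{14}+x^{15}+x^{19}.
\]
After the parity bit is appended, this is the thin codeword
\[
010\ \ 100\ \ 010\ \ 010\ \ 001\ \ 100\ \ 010\ \ 001 .
\]
Its weight is the minimum distance $8$. By Theorem~\ref{thm:linear}, the diversity is exactly $4$ under every Gray labeling. The steeper slope simulated in~\cite{ALB} at finite SNR is therefore not the asymptotic slope.

\subsection{The Shortened Hamming $[6,3,3]$ Code}
The non-zero codewords of the running example of~\cite{ALB} are
\[
001\,101,\quad010\,111,\quad011\,010,\quad100\,011,\quad101\,110,\quad110\,100,\quad111\,001 .
\]
None is thin. Among the six pairs of bins whose numbers differ by $2$, four have label difference $110$ and two have label difference $101$. So $\theta(110)=\theta(101)=1$, while $\theta(011)$ and $\theta(111)$ are at least $4$. Hence $D=1$, and this distance is attained only by $110\,100$ and $001\,101$. These words give $32$ and $4$ dominant pairs respectively, all with $L_1=L_2=1$. Theorem~\ref{thm:exact} yields
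\[
P_e\sim\frac{18\beta}{\sqrt{2\pi}}\,\gamma^{-2}e^{-\gamma/16}.
\]
The exponent is $0.0625$. The pairwise bound for this code in~\cite{ALB} has exponent $(\sqrt2-1)^2/4\approx0.043$.

\subsection{One Parity Bit per Photon}
For $N\ge3$, the encoder $a\mapsto a\bmod2$ has $L(N-2)N^{L-1}$ dominant pairs, each with $L_1=0$, $L_2=1$, and $D=1$. Thus
\[
P_e\sim\frac{16L}{\sqrt\pi}\Big(1-\frac2N\Big)\gamma^{-3/2}e^{-\gamma/16}.
\]
For $m=3$ and $L=10$, this encoder corresponds to a $[30,20,2]$ code, and $P_e\sim120\,\pi^{-1/2}\gamma^{-3/2}e^{-\gamma/16}$. The $[30,20,5]$ BCH code used in~\cite{ALB} discloses the same ten bits and is reported there to have diversity $2.5$.

%%--------------------------------------------------------------
\section{Conclusions\label{sec:conclusion}}
In the Gaussian-jitter model, the high-SNR error probability of a bin encoder is determined by the closest cells that share a message. For a Gray-labeled linear code, these cells touch exactly when the code has a thin codeword. Over all one-way protocols, each public bit adds $1/2$ to the optimal diversity until the $L$th bit makes it infinite. For $N\ge3$, the optimal exponent at that point is $1/16$. One more bit gives $1/8$, and each further step of $1/8$ costs $\log_2L$ bits, up to a term independent of $L$.

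The encoder of Lemma~\ref{lem:encoder} has the optimal order of decay, but its constant can be very large, and we make no claim about its performance at moderate SNR. The best constant in Theorem~\ref{thm:tradeoff} remains open. So does the optimal exponent when the number of bits beyond $L$ is proportional to $L$.

%%--------------------------------------------------------------
\appendices
\section{Overlap of Two Separated Cells\label{app:far}}
We complete the proof of Lemma~\ref{lem:pair} for $L_2\ge1$. The equal coordinates have already been discarded.

a) \emph{Tail estimates.} Let $\lambda(x)=\varphi_1(x)/Q(x)=-(\ln Q)'(x)$. The standard Mills ratio estimates give $\lambda(x)>x$ for all $x$, and $\lambda(x)=x+1/x+\cO(x^{-3})$ as $x\to\infty$. Hence $\lambda'=\lambda(\lambda-x)$ is positive and tends to $1$ at $+\infty$, so $c_0=\inf_{x\ge0}\lambda'(x)>0$. Taylor's formula for $\ln Q$ gives, for $A\ge0$ and $t\in\R$,
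\begin{align}
Q(A+t)&\le Q(A)\,e^{-\lambda(A)t},\label{eq:t1}\\
Q(A+t)Q(A-t)&\le Q(A)^2\,e^{-c_0t^2/2}.\label{eq:t2}
\end{align}
For~\eqref{eq:t2}, we use $\lambda'\ge c_0$ on $[A,A+|t|]$ and apply~\eqref{eq:t1} to the other factor. As $A\to\infty$, uniformly for bounded $t$, we also have
\begin{equation}\label{eq:t3}
Q(A+t)=Q(A)\,e^{-\lambda(A)t-t^2/2+o(1)} .
\end{equation}

b) \emph{Change of variables.} In the adjacent coordinates, use the substitution of~\eqref{eq:adjacent}, and put $\Pi_\pm=\prod_{\ell\ \mathrm{adjacent}}Q(\pm t_\ell)$. In a far coordinate, let $z_\ell\in\,]0,N[$ be the midpoint of the gap. Put $y_\ell=z_\ell\pm\tau t_\ell$, with $t_\ell$ increasing towards $b_\ell$, and let $A_\ell=g_\ell/(2\tau)$. By~\eqref{eq:q},
\[
q_{a_\ell}\le2Q(A_\ell+t_\ell),\qquad q_{b_\ell}\le2Q(A_\ell-t_\ell).
\]
The ratios $q_{a_\ell}/Q(A_\ell+t_\ell)$ and $q_{b_\ell}/Q(A_\ell-t_\ell)$ tend to $1$ uniformly for bounded $t_\ell$. Put
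\[
F_\pm=\prod_{\ell\ \mathrm{far}}\frac{Q(A_\ell\pm t_\ell)}{Q(A_\ell)},\qquad
\Lambda=(\lambda(A_\ell))_{\ell\ \mathrm{far}},
\]
and note that $\|\Lambda\|\sim D(a,b)/(2\tau)$. Choose an orthogonal matrix $O_\tau$ with first column $\Lambda/\|\Lambda\|$. Write the vector of far variables as $t_{\mathrm{far}}=O_\tau(v/\|\Lambda\|,u)$, with $v\in\R$ and $u\in\R^{L_2-1}$. Then $\langle\Lambda,t_{\mathrm{far}}\rangle=v$ and $\|t_{\mathrm{far}}\|^2=\|u\|^2+v^2/\|\Lambda\|^2$. The total Jacobian is $\tau^{L_1+L_2}/\|\Lambda\|$.

c) \emph{Passage to the limit.} Divide $\min\{q_a,q_b\}$ by $\prod_{\mathrm{far}}Q(A_\ell)$, and extend it by zero outside the frame. By~\eqref{eq:adjacent} and~\eqref{eq:t3}, this function of $v$, $u$, and the adjacent variables converges pointwise to
\begin{equation}\label{eq:limit}
e^{-\|u\|^2/2}\min\{\Pi_+e^{-v},\Pi_-e^{v}\}.
\end{equation}
It is bounded by $2^L\min\{F_+\Pi_+,F_-\Pi_-\}$. This last minimum is at most $e^{-|v|}$ by~\eqref{eq:t1}, and at most $e^{-c_0\|u\|^2/4}(\Pi_+\Pi_-)^{1/2}$ by~\eqref{eq:t2}. It is therefore at most the geometric mean of these two bounds,
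\[
e^{-|v|/2}\,e^{-c_0\|u\|^2/8}\,(\Pi_+\Pi_-)^{1/4},
\]
which is integrable and independent of $\tau$. So dominated convergence applies. Since $\int_\R\min\{\Pi_+e^{-v},\Pi_-e^v\}\,dv=2\sqrt{\Pi_+\Pi_-}$, the integral of~\eqref{eq:limit} is $2\beta^{L_1}(2\pi)^{(L_2-1)/2}$. We obtain
\[
J(a,b)\sim\frac{\tau^{L_1+L_2}}{\|\Lambda\|}\cdot2\beta^{L_1}(2\pi)^{(L_2-1)/2}\prod_{\ell\ \mathrm{far}}Q(A_\ell).
\]
Substituting $\|\Lambda\|\sim D(a,b)/(2\tau)$ and $Q(A_\ell)\sim\frac{2\tau}{g_\ell\sqrt{2\pi}}\,e^{-g_\ell^2\gamma/16}$ gives the order and the coefficient in~\eqref{eq:nuK}. This completes the proof of Lemma~\ref{lem:pair}.

\end{document}
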